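# On the Cost of Optimistic Replanning in Discounted Linear Kernel MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimistic algorithms that replan after every transition in discounted linear kernel MDPs with dimension $d$ and effective horizon $H=1/(1-\gamma)\ge 20$. The uniform-PAC bound of UPAC-UCLK (Chen et al., 2022) contains a term $H^6/\epsilon^2$ caused by replanning, and its removal was left open. We determine the true size of this term. With unit regularization and confidence radii multiplied by $\rho\ge1$, the worst-case sample complexity of the algorithm is $\widetilde\Theta\big((\rho^2d^2H^4+H^5/\rho^2)/\epsilon^2\big)$ for $d\ge6$ and small $\epsilon$. The horizon exponent is therefore $5$ for the published radii and $9/2$ for the best $\rho$. We also show that $9/2$ cannot be beaten by any optimistic planner whose confidence set is a deterministic function of the unordered transition features and never separates parameters that fit every observation identically. These lower bounds concern classes of algorithms and are not minimax lower bounds.

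## 1. Introduction

An optimistic agent keeps a confidence set for the unknown model and acts greedily with respect to the best values that the set allows. In an episodic problem it can update the set between episodes. In a discounted problem without resets, every update interrupts a plan. The analysis then acquires a *drift* term $(V_t-V_{t+1})(s_{t+1})$, where $V_t$ is the optimistic value function at time $t$.

For linear kernel MDPs, UCLK (Zhou et al., 2021b) controls the drift by updating rarely, and has regret $\widetilde O(dH^2\sqrt T)$. Chen et al. (2022) obtained the first uniform-PAC guarantee in this setting with UPAC-UCLK, which updates at every step. Their bound is $\widetilde O((d^2H^4+H^6)/\epsilon^2)$. The second term comes from the drift and adds $H^3\sqrt T$ to the regret. Their Remark 5.4 leaves its removal as future work. This raises the following question:

*Is the drift term a weakness of the analysis, or does an optimistic agent really pay for it?*

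We show that the agent pays. A coin toss both moves the state and updates the confidence set. After the outcome that lowers an upper confidence bound, the environment offers a gamble that looks good under the old set and bad under the new one. The agent refuses a sure payment because it expects to take the gamble. It then declines the gamble, so it never learns how poor the gamble is, and the environment can repeat the offer.

Our contributions are as follows. All assume $H\ge20$, and the lower bounds assume $d\ge6$ and small $\epsilon$ or large $T$.

- For UPAC-UCLK with unit regularization and radii scaled by any $\rho\ge1$, we prove upper and lower bounds that match in $d,H,\rho$ and $\epsilon$ up to logarithms. The term $H^6$ improves to $H^5$ and no further. The best scaling gives $\widetilde\Theta((d^2H^4+dH^{9/2})/\epsilon^2)$.
- We prove a uniform-PAC lower bound $\widetilde\Omega(dH^{9/2}/\epsilon^2)$ for all *likelihood planners* (Definition 4.2). Their confidence sets need not be convex or statistically valid.
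- For likelihood-ratio confidence sets with the usual threshold $\widetilde\Theta(d)$, we prove a regret lower bound $\widetilde\Omega(H^3\sqrt T)$. These sets incur the whole extra term of Chen et al. (2022).

Section 2 discusses earlier work. Sections 3 and 4 define the problem and the algorithms. Section 5 states the results, Section 6 outlines the proofs, and Section 7 concludes. Complete proofs are in the appendix.

**Notation.** We write $h=\lceil H\rceil$, $u_+=\max\{u,0\}$ and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. The letters $c,C$ denote positive absolute constants that may change between lines. A tilde hides polylogarithmic factors in $d,H,\rho,T,1/\epsilon$ and $1/\delta$.

## 2. Related Work

### 2.1. Replanning in Infinite-horizon MDPs

In tabular problems, one can make the value estimates monotone and telescope the drift at each state. The total is then at most $|\mathcal S|H$ (He et al., 2021a; see also Zamir et al., 2026), which is of no use for large state spaces. With function approximation, UCLK and its variance-aware successor update rarely (Zhou et al., 2021a;b), and Hong & Tewari (2025) explicitly limit the change between consecutive value functions.

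For average rewards, Ortner (2010) observed that switching optimistic policies too often incurs travel costs. Boone & Gaujal (2025) show that tabular algorithms can nevertheless benefit from updating more often than the doubling rule prescribes. Our examples use a different effect: the correlation between the next state and the update of a shared parameter. They resemble the money pumps of decision theory. We know of no earlier lower bound on the drift cost in linear kernel MDPs.

### 2.2. Uniform-PAC Guarantees and Limits of Optimism

Dann et al. (2017) introduced uniform-PAC guarantees. He et al. (2021b) introduced the multi-level scheme that Chen et al. (2022) adapted to discounting.

Known limitations of optimism concern instance-optimal regret in linear bandits (Lattimore & Szepesvári, 2017), last-iterate guarantees in bandits (Liu et al., 2024), and gap-dependent regret in episodic linear MDPs (Zhang et al., 2026). None of these settings has a drift term.

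## 3. Preliminaries

We consider a discounted MDP with a known reward function $r:\mathcal S\times\mathcal A\to[0,1]$ and $H=1/(1-\gamma)\ge20$.

**Definition 3.1** (Linear kernel MDP; Zhou et al., 2021b). The transition kernel is $\mathbb P(s'|s,a)=\langle\phi(s'|s,a),\theta^*\rangle$, where $\phi$ is known, $\theta^*\in\mathbb R^d$ is unknown, and $\|\theta^*\|_2\le\sqrt d$. For every bounded $V\ge0$, the vector $\phi_V(s,a)=\int\phi(s'|s,a)V(s')\,ds'$ has norm at most $\sqrt d\,\|V\|_\infty$.

Let $\mathcal B$ be the set of all $\theta$ with $\|\theta\|_2\le\sqrt d$ that define a transition kernel. Write $\mathbb P_\theta V=\langle\theta,\phi_V\rangle$.

Let $V_t^\pi(s_t)$ be the agent's expected discounted return from time $t$, given the history. Define
$$\Delta_t=V^*(s_t)-V_t^\pi(s_t),\qquad N_\epsilon=\sum_{t\ge1}\mathbb 1\{\Delta_t>\epsilon\},\qquad \mathrm{Regret}(T)=\sum_{t\le T}\Delta_t .$$
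The Bellman equations give
$$\mathbb E\Delta_t=\sum_{i\ge t}\gamma^{i-t}\,\mathbb E\big[V^*(s_i)-Q^*(s_i,a_i)\big].\tag{3.1}$$

**Definition 3.2** (Uniform-PAC). An algorithm run with confidence parameter $\delta$ is uniform-PAC with sample complexity $\Gamma$ if, with probability at least $1-\delta$, we have $N_\epsilon\le\Gamma(\epsilon,\delta)$ for all $\epsilon>0$.

## 4. Algorithms

### 4.1. UPAC-UCLK with Scaled Radii

Let $l_0=\log_2(\sqrt dH)$, $\bar l=\max\{l,l_0\}$ and $\tau_l=2^{l_0-l}$. For $\rho\ge1$, set
$$R_l=\rho\Big(6H\sqrt{d\bar l}+4H\sqrt{\log(1/\delta)}+2\sqrt d\Big),\qquad U_t=\lceil H\log(t(t+1))\rceil .$$
At time $t$, the algorithm UPAC-UCLK$(\rho)$ performs four steps.

1. **Regression.** Each past step $i$ has a feature $x_i=\phi_{V_i}(s_i,a_i)$, a response $V_i(s_{i+1})$ and a level $l_i$. Level $l\ge1$ gives this sample the weight $2^{l_i-l}\mathbb 1\{l_i\le l\}$. Weighted ridge regression with regularizer $1$ yields a regularized Gram matrix $\Sigma_t^l$, an estimate $\hat\theta_t^l$ and the set $\mathcal C_t^l=\{\theta:\|\theta-\hat\theta_t^l\|_{\Sigma_t^l}\le R_l\}$.
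2. **Planning.** Starting from $V\equiv H$, repeat $U_t$ times
$$Q^l\leftarrow r+\gamma\max_{\theta\in\mathcal B\cap\mathcal C_t^l}\mathbb P_\theta V,\qquad V\leftarrow\max_a\min_lQ^l(\cdot,a).$$
An empty intersection gives $Q^l\equiv H$. The outputs are $Q_t^l$ and $V_t$.
3. **Execution.** Let $L_t=\max_{i<t}l_i$, with $L_1=0$. Play an action maximizing $\min_{l\le L_t}Q_t^l(s_t,\cdot)$.
4. **Level selection.** Let $l_t$ be the least $l\le L_t$ with $\|x_t\|_{(\Sigma_t^l)^{-1}}>\tau_l$, or $L_t+1$ if there is none.

For $\rho=1$ this is the algorithm of Chen et al. (2022) with $\lambda=1$. Their pseudocode stores finitely many levels. By their Lemmas A.2 and D.2, the omitted ellipsoids contain $\mathcal B$ and can be included without changing the output. This remains true for larger radii.

**Fact 4.1** (Chen et al., 2022, Lemmas 6.1–6.4). At most $20d\bar l\max\{1,\tau_l^{-2}\}$ steps have level $l$. The event
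$$\mathcal E=\big\{\|\theta^*-\hat\theta_t^l\|_{\Sigma_t^l}\le R_l/2\ \text{ for all }t,l\big\}$$
has probability at least $1-\delta/2$. On $\mathcal E$ we have $V^*\le V_t\le H$ and
$$Q_t^l(s_t,a_t)\le r(s_t,a_t)+\gamma\max_{\theta\in\mathcal B\cap\mathcal C_t^l}\langle\theta,x_t\rangle+\gamma^{U_t}.$$

These lemmas are stated for $\rho=1$. The proofs of the first two claims use only the level rule and $0\le V_t\le H$. The remaining proofs use only that $\theta^*$ lies in every set. Hence they apply to every $\rho\ge1$.

### 4.2. Likelihood Planners

For a nonempty compact $\mathcal C\subseteq\mathcal B$, let $Q_{\mathcal C},V_{\mathcal C}$ be the bounded solution of
$$Q=r+\gamma\max_{\theta\in\mathcal C}\mathbb P_\theta V,\qquad V=\max_aQ(\cdot,a).$$
We call these the *planned values* under $\mathcal C$.

**Definition 4.2.** A *likelihood planner* chooses such a set $\mathcal C_t$ at each time and acts greedily with respect to $Q_{\mathcal C_t}$. The sets satisfy two conditions.

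1. $\mathcal C_t$ is a deterministic function of $\mathcal B$ and the multiset $\{\phi(s_{i+1}|s_i,a_i):i<t\}$. The function may depend on $d,\gamma,\delta$ and $T$.
2. If $\theta\in\mathcal C_t$ and $\theta'\in\mathcal B$ give the same probability to each observed transition, then $\theta'\in\mathcal C_t$.

The multiset determines the log-likelihood $\mathcal L_t$. The main example is the *likelihood-ratio planner* with threshold $\beta$, which uses
$$\mathcal C_t=\{\theta\in\mathcal B:\mathcal L_t(\theta)\ge\max\nolimits_{\mathcal B}\mathcal L_t-\beta\}.$$
These are the sets of optimistic maximum likelihood estimation (Liu et al., 2022). The usual threshold for a $d$-parameter model is $\widetilde\Theta(d)$.

## 5. Main Results

Let $K_\rho=\rho^2d^2H^4+H^5/\rho^2$.

**Theorem 5.1.** Let $\rho\ge1$ and $\delta\in(0,1)$. In every linear kernel MDP, with probability at least $1-\delta$, UPAC-UCLK$(\rho)$ satisfies
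$$N_\epsilon=\widetilde O(K_\rho/\epsilon^2)\ \text{ for all }\epsilon>0,\qquad \mathrm{Regret}(T)=\widetilde O\big(\sqrt{K_\rho T}\big)\ \text{ for all }T.$$

**Theorem 5.2.** Let $d\ge6$, $\rho\ge1$ and $\delta\in(0,1)$. There are $\epsilon_0=\widetilde\Omega(H/(\rho^2d))$ and $T_0=\mathrm{poly}(\rho,d,H,\log(1/\delta))$ for which the following hold.

1. For each $\epsilon\le\epsilon_0$, there is a finite two-action linear kernel MDP on which UPAC-UCLK$(\rho)$ has $N_\epsilon=\widetilde\Omega(K_\rho/\epsilon^2)$ with probability at least $0.99$.
2. For each $T\ge T_0$, there is such an MDP on which $\mathrm{Regret}(T)=\widetilde\Omega(\sqrt{K_\rho T})$ with probability at least $0.99$.

**Corollary 5.3.** For $d\ge6$, $\delta\le1/2$ and small $\epsilon$, the worst-case sample complexity of UPAC-UCLK$(1)$ is $\widetilde\Theta((d^2H^4+H^5)/\epsilon^2)$. The best rate over $\rho\ge1$ is $\widetilde\Theta((d^2H^4+dH^{9/2})/\epsilon^2)$, attained at $\rho^2=\max\{1,\sqrt H/d\}$.

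**Remark 5.4.** The extra regret term of Chen et al. (2022) can be reduced from $H^3\sqrt T$ to $H^{5/2}\sqrt T$, but it cannot be removed for their algorithm. When $d\ll\sqrt H$, widening confidence sets that are already valid improves the worst case. A wider set moves less, relative to its size, in one update.

We next consider other confidence sets.

**Theorem 5.5.** Let $d\ge6$ and $T\ge CdH^{11}$. Each bound below holds on some finite linear kernel MDP with at most three actions.

1. For every likelihood planner, $\mathbb E\sum_{t\le T}\Delta_t^2\ge c\,dH^{9/2}$.
2. For the likelihood-ratio planner with any $\beta\ge1$, $\mathbb E\,\mathrm{Regret}(T)\ge cH^{9/4}\sqrt{dT}$.
3. For the same planner, if also $T\ge Cd\beta H^4$, then $\mathbb E\,\mathrm{Regret}(T)\ge cH^3\sqrt{dT/\beta}$.

**Corollary 5.6.** Let $d\ge6$. If a family of likelihood planners, indexed by $\delta$, is uniform-PAC on all linear kernel MDPs with sample complexity $\widetilde O(K(d,H)/\epsilon^2)$, then $K(d,H)=\widetilde\Omega(dH^{9/2})$.

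**Remark 5.7.** For $6\le d\le\sqrt H$, no likelihood planner improves on the tuned rate of Corollary 5.3 by more than logarithmic factors. For fixed $d$ and large $H$, the bound in part 2 exceeds the $\widetilde O(H^2\sqrt T)$ regret of the rarely updated UCLK, whatever the threshold.

## 6. Proof Sketch of the Main Results

We begin with the lemma behind the upper bound. Put $\omega_t=\min\{1,\tau_{l_t}\}$, $\mu_t=\mathbb P_{\theta^*}V_t(s_t,a_t)$ and $\eta_t=V_t(s_{t+1})-\mu_t$.

**Lemma 6.1.** On $\mathcal E$, we have $V_t(s_t)\le r(s_t,a_t)+\gamma\mu_t+b_t$ and $\sup_s(V_t-V_{t+1})(s)\le D_t$, where
$$b_t=3R_{l_t}\omega_t+\frac1{t(t+1)},\qquad D_t=16H^2\omega_t^2+\frac{H\omega_t|\eta_t|}{\rho\sqrt d}+\frac H{t(t+1)}.$$

Lemma 6.1 follows the argument of Chen et al. (2022), but keeps $|\eta_t|$ where they bound it by $H$.

The lower bounds need actions whose planned value is very sensitive to the confidence set. An action that fails with probability $p\approx1/H$ per step has sensitivity of order $H^2$ in $p$. However, the constraint $p\ge0$ becomes part of $\mathcal B$. With a single unknown coordinate $y$, the failure probability $p=\alpha-y$ would tell the agent that $y\le\alpha$. We need such an action for many values of $\alpha$ at once, and the next lemma makes this possible in constant dimension. Put $\kappa(u)=\frac12+\frac u{100}$.

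**Lemma 6.2.** There are unit vectors $v_\alpha\in\mathbb R^4$, $\alpha\in[0,1]$, such that $\kappa(\alpha)\langle v_\alpha,v_{\alpha'}\rangle\le\kappa(\alpha')$ for all $\alpha,\alpha'$.

The proof uses a digit embedding in the spirit of Whitney (1935) and Assouad (1983).

**The parameter set.** Let $k=\lfloor(d-1)/5\rfloor\ge d/10$. Write $\theta=(\theta_0,y_1,\dots,y_k,z_1,\dots,z_k)$ with $z_j\in\mathbb R^4$, padded by unused coordinates. Let $e_0$ and $e_j$ be the unit vectors of $\theta_0$ and $y_j$. For $\alpha$ in the grid $\mathcal G=\{0,1/h,\dots,1\}$, define
$$p_{j,\alpha}(\theta)=\tfrac12\big(\kappa(\alpha)-\langle v_\alpha,z_j\rangle\big),\qquad p'_{j,\alpha}(\theta)=\tfrac12\big(\kappa(y_j)-\langle v_\alpha,z_j\rangle\big),$$
$$\mathcal B=\big\{\theta:\|\theta\|_2\le\sqrt d,\ \theta_0=1,\ \text{and }y_j,\,p_{j,\alpha}(\theta),\,p'_{j,\alpha}(\theta)\in[0,1]\text{ for all }j,\alpha\big\}.\tag{6.1}$$
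Constants are read as multiples of $\theta_0$. We make (6.1) the feasible set by adding unreachable states with these transition probabilities. All other transitions that we use are valid on it.

Each transition has at most two successors, with probabilities $f(\theta)$ and $\theta_0-f(\theta)$. The linear form $f$ has $\theta_0$-coefficient in $[0,1]$, and its other coefficients have norm at most $1$. Thus $\|\phi_V\|_2\le\sqrt2\|V\|_\infty$, as Definition 3.1 requires. States with too few actions receive duplicate actions.

Fix a block $j$. Let $\theta[y,u,\alpha]$ have $\theta_0=1$, the given $y\in[0,1]^k$, $z_j=\kappa(u)v_\alpha$, and zeros elsewhere. By Lemma 6.2,
$$0\le u\le\min\{\alpha,y_j\}\ \Longrightarrow\ \theta[y,u,\alpha]\in\mathcal B\ \text{ and }\ p_{j,\alpha}(\theta[y,u,\alpha])=\frac{\alpha-u}{200}.\tag{6.2}$$
Conversely, $p_{j,\alpha}\ge(\alpha-y_j)_+/200$ on $\mathcal B$. We say that $\mathcal C\subseteq\mathcal B$ has *ceiling* $Y$ in block $j$ if
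$$\min_{\theta\in\mathcal C}p_{j,\alpha}(\theta)=(\alpha-Y)_+/200\quad\text{for all }\alpha\in\mathcal G.$$

**Two kinds of action.** Both last $h$ steps and then enter an absorbing state with reward $1$.

- A *sure option* pays a constant reward. Its value can be any number in $[0.4H,H]$.
- A *gamble* pays a constant $r$ until it fails, and $0$ in its remaining steps. After each step it fails with probability $p_{j,\alpha}(\theta)$.

An optimistic planner uses the smallest available failure probability. Under ceiling $Y$, the planned value of a gamble is therefore the nondecreasing function
$$G(Y)=\gamma^hH+r\,\Psi\Big(\frac{(\alpha-Y)_+}{200}\Big),\qquad\Psi(p)=\sum_{i=0}^{h-1}\gamma^i(1-p)^i.$$

**Lemma 6.3.** Let $0\le Y'\le Y\le1$, $Y-Y'\le1/h$ and $W\in[0.49H,0.75H]$. There is a gamble with
$$G(Y)-G(Y')\ge c_0H^2(Y-Y'),\qquad c_0=10^{-5},$$
for which we may prescribe either $G(Y)=W$ or $G(Y')=W$.

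Thus a small drop of the ceiling, from any height, can be amplified by a factor of order $H^2$.

*Proof sketch of Theorem 5.1.* We sum Lemma 6.1 over the steps that follow large gaps, as in Dong et al. (2019). A total-variance argument in the spirit of Lattimore & Hutter (2012) shows that $\eta_t^2$ is of order $H$ on average. This saves one factor of $H$.

*Proof sketch of Theorem 5.2.* We toss a weakly informative coin once every $\widetilde O(H)$ steps, about $n$ times per block. In the late tosses of a block, each tail lowers the ceiling by $\sigma\approx1/(\rho\sqrt{dn})$. Lemma 6.3 turns this into a gap $\epsilon\approx H^2\sigma$ during the preceding $H$ steps. The number of such steps is about $Hdn\approx H^5/(\rho^2\epsilon^2)$.

*Proof sketch of Theorem 5.5.* We toss a coin of bias $wy_j/2$ at every step. If the ceiling ignores the number of heads, the planner misjudges bets on the majority of $H$ tosses, and its regret is of order $wH^{3/2}T$. Otherwise the ceiling has total variation of order $1/w$ in each block. Gambles then cause regret of order $dH^3/w$, or many gaps of constant size. Balancing $w$ gives the exponent.

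## 7. Conclusions

For $d\ge6$ and small $\epsilon$, the horizon exponent of UPAC-UCLK is $5$, and scaling its radii lowers it to $9/2$ and no further. No likelihood planner does better than $9/2$.

We do not know whether some likelihood planner attains $9/2$, since UPAC-UCLK is not itself one. Theorem 5.5 does not cover rare updates, running intersections of confidence sets, or randomization. Our drift examples depend on the algorithm and have exponentially many states, and the cost of replanning on small state spaces remains open.

## References

Assouad, P. Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, 1983.

Boone, V. and Gaujal, B. Logarithmic regret of exploration in average reward Markov decision processes. arXiv:2502.06480, 2025.

Chen, Y., He, J., and Gu, Q. On the sample complexity of learning infinite-horizon discounted linear kernel MDPs. *ICML*, 2022.

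Dann, C., Lattimore, T., and Brunskill, E. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.

Dong, K., Wang, Y., Chen, X., and Wang, L. Q-learning with UCB exploration is sample efficient for infinite-horizon MDP. arXiv:1901.09311, 2019.

He, J., Zhou, D., and Gu, Q. Nearly minimax optimal reinforcement learning for discounted MDPs. *NeurIPS*, 2021a.

He, J., Zhou, D., and Gu, Q. Uniform-PAC bounds for reinforcement learning with linear function approximation. *NeurIPS*, 2021b.

Hong, K. and Tewari, A. A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. arXiv:2504.11997, 2025.

Lattimore, T. and Hutter, M. PAC bounds for discounted MDPs. *ALT*, 2012.

Lattimore, T. and Szepesvári, C. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

Liu, J., Li, Y., Wang, R., and Yang, L. F. Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*, 2024.

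Liu, Q., Chung, A., Szepesvári, C., and Jin, C. When is partially observable reinforcement learning not scary? *COLT*, 2022.

Ortner, R. Online regret bounds for Markov decision processes with deterministic transitions. *Theoretical Computer Science*, 2010.

Whitney, H. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1935.

Zamir, G., Zurek, M., and Chen, Y. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

Zhang, H., Zheng, Z., and Xue, L. Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297, 2026.

Zhou, D., Gu, Q., and Szepesvári, C. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021a.

Zhou, D., He, J., and Gu, Q. Provably efficient reinforcement learning for discounted MDPs with feature mapping. *ICML*, 2021b.

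## A. Proof of the Main Results

### A.1. Proof of Theorem 5.1

**Part I: Weighted sums.** Fix integers $j,N\ge1$ and let $\epsilon=2^{-j}H$. Let $\mathcal I$ consist of the first $N$ times with $\Delta_t>\epsilon$, or of all such times if there are fewer. Put $m_t=\sum_{i\in\mathcal I,\,i\le t}\gamma^{t-i}$. These weights are known before $s_{t+1}$ is drawn, and
$$\gamma m_{t-1}\le m_t\le H,\qquad\sum_tm_t\le HN,\qquad\sum_tm_t^2\le H^2N.$$

Let $X_t=V_t(s_t)$ and $Z_t=V_t^\pi(s_t)$. Let $\zeta_t$ be $Z_{t+1}$ minus its conditional mean at time $t$. Set $\iota=\log(12j^2N^2/\delta)$. The Azuma–Hoeffding inequality with predictable ranges gives
$$\sum_tm_t(\zeta_t-\eta_t)\le3H^2\sqrt{N\iota},\qquad-2\sum_tm_t\mu_t\eta_t\le3H^3\sqrt{N\iota},$$
each with failure probability at most $e^{-\iota}$. By a union bound, these inequalities hold for all $j,N$, together with $\mathcal E$, with probability at least $1-\delta$.

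Work on this event and suppose that $H^2\iota\le N\le N_\epsilon$. Lemma 6.1 gives
$$X_t-Z_t\le\gamma(X_{t+1}-Z_{t+1})+b_t+D_t+\gamma(\zeta_t-\eta_t).$$
Iterate this inequality, use $\Delta_t\le X_t-Z_t$, and sum over $\mathcal I$. We obtain
$$\epsilon N\le\Xi+3H^2\sqrt{N\iota},\qquad\Xi:=\sum_tm_t(b_t+D_t)<\infty.\tag{A.1}$$

**Part II: Total variance.** We have $\eta_t^2=V_t(s_{t+1})^2-\mu_t^2-2\mu_t\eta_t$. Lemma 6.1 implies
$$V_t(s_{t+1})^2-X_{t+1}^2\le2HD_t,\qquad X_t^2-\mu_t^2\le2H(1+b_t).$$
Summation by parts gives
$$\sum_tm_t(X_{t+1}^2-X_t^2)=\sum_t(m_{t-1}-m_t)X_t^2\le(1-\gamma)H^2\sum_tm_t\le H^2N.$$
Therefore
$$\sum_tm_t\eta_t^2\le3H^2N+2H\Xi+3H^3\sqrt{N\iota}\le6H^2N+2H\Xi.\tag{A.2}$$

**Part III: Summation over levels.** In this part the tilde also hides powers of $\log N$. Let $l^*=\lceil l_0+\log_2N\rceil$. By Fact 4.1, $\sum_{t:\,l_t=l}\omega_t^2\le20d\bar l$. For $l>l^*$ we have $l\tau_l^2\le l^*/N^2$. Splitting at $l^*$ gives
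$$\sum_tm_t\bar l_t\omega_t^2\le21Hd(l^*)^3.$$
Also $R_l\le C\rho H\sqrt{d\bar l\iota}$. The Cauchy–Schwarz inequality and (A.2) now give
$$\Xi\le\widetilde O\Big(\rho dH^2\sqrt N+dH^3+\rho^{-1}H^{3/2}\sqrt{H^2N+H\Xi}\Big).$$
Solving for $\Xi$ yields $\Xi\le\widetilde O(\sqrt{K_\rho N}+dH^3+H^4/\rho^2)$. Moreover, $dH^3+H^4/\rho^2\le K_\rho/H\le K_\rho/\epsilon$.

Hence (A.1) implies $N\le\widetilde O(K_\rho/\epsilon^2)$. This also holds if $N<H^2\iota$, because $K_\rho/\epsilon^2\ge H^2$. It thus holds for every integer $N\le N_\epsilon$, which proves the bound on $N_\epsilon$.

For general $\epsilon<H$, round down to the form $2^{-j}H$. Finally,
$$\mathrm{Regret}(T)\le\int_0^H\min\{T,N_\epsilon\}\,d\epsilon=\widetilde O\big(\sqrt{K_\rho T}\big).\qquad\square$$

### A.2. Proof of Theorem 5.2

We give one example for each term of $K_\rho$ and use the worse of the two. In both, $\theta^*=e_0$.

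**Part I: The term $\rho^2d^2H^4$.** In this part only, $\theta=(\theta_0,y_1,\dots,y_{d-1})$, and unreachable states enforce $y_j\in[0,1]$. Take $T\ge C\rho^2d^2H^2$, so that
$$w:=\rho\sqrt{d/\lceil T/(d-1)\rceil}\le1/(8H).$$
States $1,\dots,d-1$ form a cycle. At state $j$, the first action pays $1/2$ and moves to the next state. The second pays $1/2-wH/5$. It enters an absorbing state of reward $1$ with probability $wy_j$, and otherwise moves to the next state.

The true transitions are deterministic, so $\|\hat\theta_t^l-\theta^*\|_{\Sigma_t^l}\le1$. Up to time $T$ we also have $\|e_j\|^2_{\Sigma_t^l}\le1+\rho^2dH^2$. Thus $e_0+e_j$ belongs to every set $\mathcal B\cap\mathcal C_t^l$.

After $u$ planning iterations, each cycle state has value at most $\gamma^uH+H/2+wH^2$. For $t\ge4$ and $u=U_t-1$, this is at most $3H/4$. At every level, the second action therefore has planned advantage at least $\gamma wH/4-wH/5>0$.

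The algorithm plays the second action at all times $4\le t\le T$. Hence
$$\Delta_t>wH^2/10\ge c\rho dH^2/\sqrt T\qquad(4\le t\le T-h).$$
This proves the regret bound for the first term. Taking $T=\lfloor c\rho^2d^2H^4/\epsilon^2\rfloor$ proves the bound on $N_\epsilon$ when $\epsilon/H$ is below a small absolute constant.

**Part II: The skeleton for the term $H^5/\rho^2$.** We now use the parameter set (6.1). Call a level $\ell$ *admissible* if $n:=\tau_\ell^{-2}\ge4R^2$, where $R:=R_\ell$. Such a level satisfies $5\le\ell\le n/4$, and all higher levels are admissible too. Fix an admissible $\ell$ and set
$$q=\frac{2R}{\sqrt n}\le1,\qquad\sigma=\frac{Hq}{40R^2}\le\frac1h,\qquad g=c_0H^2\sigma=\frac{c_0H^3}{20R\sqrt n}.$$

The MDP starts with a path of $\lceil2n\rceil$ steps of reward $1$. It then runs through stages $j=1,\dots,k$, each a sequence of rounds, and ends in an absorbing state of reward $1$. States record all earlier toss outcomes.

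A round of stage $j$ consists of a corridor of $m_0$ deterministic steps of reward $1$, followed by a toss state. Tossing pays $1$ and gives heads with probability $\frac12+4qy_j/H$.

- Heads leads directly to the next round.
- Tails leads to a state where the action *continue* reaches the next round in $h$ deterministic steps of constant reward. The *nominal value* of this action is the value it would have if all later rewards were $1$.

Part IV will make the planned values of heads and tails exactly $H$ and $3H/4$. Accordingly, define a *reference run* to be a run of the regression and level-selection steps on the following samples:

- first, $\lceil2n\rceil$ copies of $(He_0,H)$;
- for each toss of stage $j$, the feature $x^j=\frac{7H}8e_0+qe_j$ with response $\frac{7H}8\pm\frac H8$;
- in between, any noiseless samples $(Ve_0,V)$ with $V\in[0,H]$.

A level holding $i$ copies of a feature $x$ has $\|x\|^2_{\Sigma^{-1}}\le1/i$. So level $l$ accepts at most $\tau_l^{-2}+1$ copies. Since $\sum_{l\le\ell}(\tau_l^{-2}+1)<2n$, some initial sample passes all levels up to $\ell$. From then on $L_t\ge\ell$, and these levels reject every noiseless sample of the stated form. Their data therefore depend only on the toss outcomes.

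Let $n_j^l$ be the current total weight of the stage-$j$ tosses at level $l$. The coordinate $y_j$ is untouched before stage $j$. During that stage, the Sherman–Morrison formula thus gives
$$n_j^l\le\|x^j\|_{(\Sigma^l)^{-1}}^{-2}\le n_j^l+q^{-2}.\tag{A.3}$$
End the stage just before $n_j^\ell$ would exceed $5n/8$. Since $q^{-2}<3n/8$, every toss has level at most $\ell$. The toss levels do not depend on the outcomes, and they are nondecreasing within a stage. A stage has at most $2n$ rounds.

Level $l$ first inherits the weight $n_j^{l-1}/2$. It then accepts tosses only while $n_j^l<\tau_l^{-2}$. By induction, $n_j^l\le\tau_l^{-2}+1$ for $l<\ell$.

Call a round *active* if $n_j^\ell\ge n/2$ at its start. Level $\ell$ inherits weight at most $n/8+1/2$, so every active toss has level $\ell$. Each stage has at least $n/8-2\ge n/10$ active rounds.

**Part III: Ceilings in a reference run.**

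*Step 1: concentration.* Let $M_j^l$ be the weighted sum of the signs of the stage-$j$ tosses at level $l$. Call a history *typical* if $|M_j^l|\le8\sqrt{\bar l\,n_j^l}$ has held so far for all $j$ and all $l\le\ell$. The same inequality then holds for $l>\ell$, where both $M_j^l$ and $n_j^l$ are their level-$\ell$ values times $2^{\ell-l}$.

The signs are fair, and the weights are deterministic and at most $1$. By Hoeffding's inequality, each condition fails with probability at most $2e^{-32\bar l}$. Level $l$ has at most $2\cdot16^{\bar l}$ distinct conditions. So the whole history is typical with probability at least $0.99$.

We have $\hat\theta^l-\theta^*=(\Sigma^l)^{-1}\big(\frac H8\sum_jM_j^lx^j-\theta^*\big)$ and $\Sigma^l\succeq I+\sum_jn_j^lx^j(x^j)^\top$. On typical histories, with $0/0=0$, it follows that
$$\|\hat\theta^l-\theta^*\|_{\Sigma^l}\le1+\frac H8\Big(\sum_j\frac{(M_j^l)^2}{n_j^l}\Big)^{1/2}\le1+H\sqrt{k\bar l}\le\frac{R_l}{10}.\tag{A.4}$$

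*Step 2: each level has a ceiling.* On the $z$-coordinates and the unused coordinates, $\Sigma^l$ is the identity and $\hat\theta^l$ vanishes. So the following quantity does not depend on $\alpha$:
$$Y^l=\max\big\{u\in[0,1]:\ \theta[y,u,\alpha]\in\mathcal C^l\text{ for some }y\in[0,1]^k\text{ with }y_j\ge u\big\}.$$
The set is nonempty by (A.4). We check that $Y^l$ is the ceiling of $\mathcal B\cap\mathcal C^l$ in block $j$.

Lowering $u$ to $\min\{\alpha,Y^l\}$ keeps a maximizing point in $\mathcal C^l$. By (6.2), the value $(\alpha-Y^l)_+/200$ is therefore attained. Conversely, suppose that $\theta\in\mathcal B\cap\mathcal C^l$ has $p_{j,\alpha}(\theta)=(\alpha-u)/200$ with $u>0$. Then $u\le\min\{\alpha,y_j\}$ and $\|z_j\|_2\ge\kappa(u)$. Hence $\theta[y,u,\alpha]\in\mathcal C^l$, and $u\le Y^l$.

*Step 3: level $\ell$ has the lowest ceiling.* Consider a typical history just before or just after an active toss. For $u\le0.8$, the point with $y_j=u$, $z_j=\kappa(u)v_\alpha$ and all other coordinates as in $\theta^*$ has squared $\Sigma^l$-distance at most $u^2q^2n_j^l+1$ from $\theta^*$.

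For $l>\ell$ we have $q^2n_j^l\le\frac54R_l^2$. For $l<\ell$, the inequalities $R^2\le(\ell/l)R_l^2$ and $\ell\ge5$ give
$$q^2n_j^l\le4^{l-\ell+1}R^2+1\le\tfrac54R_l^2+1.$$
At $u=0.8$ the distance is thus at most $0.9R_l$. By (A.4), $Y^l\ge0.8$ for every $l\ne\ell$.

At level $\ell$ we have $2R^2\le q^2n_j^\ell\le\frac52R^2$. Taking $u=1/2$ gives $Y^\ell\ge1/2$. Any point with $\theta_0=1$ and $y_j\ge0.8$ has distance at least $0.8\sqrt2R>1.1R$ from $\theta^*$, so it lies outside $\mathcal C^\ell$. Hence $1/2\le Y^\ell<0.8$.

*Step 4: tails lowers the ceiling.* Suppose that an active toss gives tails and the history remains typical. We claim that
$$Y^\ell_{\rm new}\le Y^\ell_{\rm old}-\sigma.\tag{A.5}$$
Let $F,\Sigma,\hat\theta$ be the old ridge objective, Gram matrix and estimate at level $\ell$. Then $\|\theta-\hat\theta\|_\Sigma^2=F(\theta)-\min F$. The new objective is $F+f^2$, where $f(\theta)=\langle x^j,\theta\rangle-3H/4$. Its minimum is at most $\min F+f(\hat\theta)^2$.

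Let $\theta=\theta[y,u,\alpha]$ attain $Y^\ell_{\rm new}$. Membership in the new ellipsoid gives
$$\|\theta-\hat\theta\|_\Sigma^2\le R^2-f(\theta)^2+f(\hat\theta)^2.$$
Step 3 gives $f(\theta)=H/8+qy_j\ge H/8+q/2$. By (A.3) and (A.4),
$$|f(\hat\theta)|\le\frac H8+\frac R{10}\sqrt{\frac2n}\le\frac H8+\frac q{10}.$$
Thus $\|\theta-\hat\theta\|_\Sigma\le\sqrt{R^2-Hq/10}\le R-2R\sigma$. Raising both $y_j$ and $u$ by $\sigma$ moves $\theta$ by at most $2R\sigma$ in this norm, and it keeps $y_j\le1$. The moved point lies in the old ellipsoid, which proves (A.5).

**Part IV: Rewards and the actual run.** In a round that is inactive or has an atypical past, give *continue* the nominal value $3H/4$ and offer no other actions. In an active round with a typical past, let $Y$ be the current value of $Y^\ell$ in a reference run. It depends only on the recorded outcomes. Define the round as follows.

- *Continue* has nominal value $3H/4-g/2$.
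- The tails state also offers a gamble in block $j$ with $G(Y)=3H/4$ and $G(Y-\sigma)\le3H/4-g$. It exists by Lemma 6.3.
- The toss state also offers a sure option of value $1+\gamma(7H/8-g/8)$.

The last round ends by time $T_1=\lceil2n\rceil+2kn(m_0+h+1)$. Choose $m_0=O(H\log(dHn))$ with $m_0\ge U_{T_1}$.

Planning starts from the constant $H$. Up to time $T_1$, every iterate therefore equals $H$ on the initial path, at the first state of each corridor, and at the absorbing state. At toss times we also have $U_t>h+1$. So planning evaluates sure options and gambles exactly, and it assigns *continue* its nominal value. Because of the minimum over levels, a gamble is evaluated at the lowest ceiling.

We show by induction that the actual run is a reference run while the history is typical. Deterministic steps yield noiseless samples of the required form. At a toss state, heads has planned value $H$. Tails has planned value $3H/4$, by Step 3 if the round is active.

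Since $\theta^*$ lies in every confidence set, tossing has planned value at least $1+\gamma\cdot7H/8$ at every level. The algorithm therefore tosses and obtains the required sample. After tails in an active round, (A.5) shows that level $\ell$ values the gamble at no more than $3H/4-g$. As $\ell\le L_t$, the algorithm continues. This completes the induction.

**Part V: Counting.** Under $\theta^*$, a gamble fails with probability at least $1/4$ per step. Its true value is at most $H/e+4\le0.6H$. The true value of *continue* is at most its nominal value.

In an active round with a typical past, the true value of tossing is therefore at most $1+\gamma(7H/8-g/4)$. Comparison with the sure option gives $\Delta_t\ge\gamma g/8$ at the toss state. Since $\gamma^h>1/3$, the gap exceeds $g/24$ there and in the preceding $h-1$ corridor steps.

With probability at least $0.99$, the number of steps up to time $T_1$ with gap above $g/24$ is thus at least
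$$\frac{Hkn}{10}\ge\frac{c\,dH^7}{R^2g^2}\ge\frac{cH^5}{\rho^2(\ell+\log(1/\delta))\,g^2}.$$

The least admissible level has $n\le16R^2$, and hence $g=\widetilde\Omega(H/(\rho^2d))$. Each further level divides $g$ by a factor between $2$ and $4$. For $\epsilon\le\epsilon_0$, choose the largest admissible $\ell$ with $g\ge24\epsilon$. This gives $N_\epsilon=\widetilde\Omega(H^5/(\rho^2\epsilon^2))$.

For $T\ge T_0$, choose the largest admissible $\ell$ with $T_1\le T$. Then $kn=\widetilde\Omega(T/H)$, and the regret is at least $Hkng/240=\widetilde\Omega(H^{5/2}\sqrt T/\rho)$. $\square$

### A.3. Proof of Theorem 5.5

Use the parameter set (6.1). Let $n$ be the largest even integer with $kn\le T$. Gaps are nonnegative, so we may keep the planner fixed and replace $T$ by $kn$. Let $\Lambda\ge10^6$ and $w=\sqrt{\Lambda/n}$, and assume $w\le1/(2H^2)$. We choose $\Lambda$ in Part IV.

**Part I: A dichotomy.** Split time into $k$ stages of length $n$. At each step of stage $j$, a coin gives heads with probability $(1+wy_j)/2$. Draw $y$ uniformly from $[0,1]^k$ and set $z=0$. Expectations include this draw, and a fixed $y$ is chosen by averaging at the end.

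In both MDPs below, the planner sees the same $\mathcal B$ and exactly the feature vectors $(e_0\pm we_j)/2$ of these tosses. By condition 1 of Definition 4.2, its sets are the same functions of the outcomes in both.

For a step $t$ of stage $j$, put $Y_t=\max_{\mathcal C_t}y_j$ and $Y_t^+=\max_{\mathcal C_{t+1}}y_j$. By condition 2 and (6.2), these are the ceilings of the two sets in block $j$.

Suppose that $i$ tosses of the stage precede step $t$, and let $S_i$ count their heads. Given the earlier stages, $Y_t=f_t(S_i)$ for some function $f_t$. Call $t$ *late* if $i\ge n/2$. Put
$$\hat y(s)=\frac{2s/i-1}{w},\qquad J=\{s\in\mathbb Z:\hat y(s)\in[0.1,0.9]\}.$$
Call a late step *responsive* if $\max_Jf_t-\min_Jf_t\ge1/5$. This property is determined by the earlier stages. We condition on those stages in the next two estimates.

*Unresponsive steps.* Given $y_j$, the variable $\hat y(S_i)$ has mean $y_j$ and variance at most $2/\Lambda$. Chebyshev's inequality gives $\Pr(S_i\in J)\ge0.78-0.02>3/4$. On $J$, the function $f_t$ is within $0.1$ of a constant. With probability at least $1/2$, $y_j$ is at distance at least $1/4$ from that constant. Hence
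$$\mathbb E(Y_t-y_j)^2\ge\tfrac14(0.15)^2>1/200.\tag{A.6}$$

*Responsive steps.* For $s\in J$, integration over $y_j$ gives
$$\Pr(S_{i-1}=s)=\frac2{wi}\Pr\Big(B\in\Big[\frac12,\frac{1+w}2\Big]\Big)\ge\frac1{wn},\qquad B\sim\mathrm{Beta}(s+1,i-s).$$
The last step is Chebyshev's inequality: the mean of $B$ lies at least $0.04w$ inside the interval, and its variance is at most $1/(4i)$. Each toss outcome has conditional probability at least $1/4$. The triangle inequality therefore gives
$$\mathbb E|Y_t-Y_{t-1}|\ge\frac1{4wn}\sum_{s,\,s+1\in J}|f_t(s+1)-f_t(s)|\ge\frac1{20wn}.\tag{A.7}$$

There are $T/2$ late steps. In expectation, at least $T/4$ of them are unresponsive, or at least $T/4$ are responsive.

**Part II: The unresponsive case.** Let $b\in\{h,h+1\}$ be odd. By (A.6), the sum of $\mathbb E(Y_t-y_j)^2$ over late steps is at least $T/800$. Discarding the last $2b$ steps of each stage leaves at least $T/1600$. Some residue class modulo $2b$ then carries at least $T/(3200b)$. Start a window of $2b$ steps at each remaining late step in this class.

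Every action tosses the coin up to time $T$. At the start of a window, the agent chooses *bet* or *pass*. Rewards are zero except in the last $b$ steps of a window. In each of those steps:

- *bet* pays $1$ if heads won the majority of the first $b$ tosses, and $0$ otherwise;
- *pass* pays $\varphi(y^\circ)$, where $y^\circ\in[0,1]$ is fixed and $\varphi(u)$ is the probability of that majority when $y_j=u$.

States record the time and the last outcome. Inside a window they also record the choice and the head count. The choice has no effect after the window.

Heads can only help a bet, so planning uses $y_j=Y_t$ at each relevant toss. The planned advantage of betting is $Z(\varphi(Y_t)-\varphi(y^\circ))$, where $Z=\sum_{i=b}^{2b-1}\gamma^i\ge H/5$. The true advantage is $Z(\varphi(y_j)-\varphi(y^\circ))$. Moreover,
$$\varphi'(u)=\frac{wb}2\binom{b-1}{(b-1)/2}\Big(\frac{1-w^2u^2}4\Big)^{(b-1)/2}\ge cw\sqrt H.$$

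If $y^\circ$ lies strictly between $Y_t$ and $y_j$, the planner chooses wrongly and loses at least $cwH^{3/2}|y_j-y^\circ|$. Averaged over uniform $y^\circ$, the loss is at least $cwH^{3/2}(Y_t-y_j)^2$. By (3.1), a loss at a late step enters the expected regret with weight at least $H/2$. So for some $y^\circ$,
$$\mathbb E\,\mathrm{Regret}(T)\ge cwH^{3/2}T=cH^{3/2}\sqrt{\Lambda kT}.\tag{A.8}$$

**Part III: The responsive case.** Let $\mathbb E_t$ condition on $y$ and the history before toss $t$. Define
$$g_t=\min\{1,H^2(Y_t-Y_t^+)_+\},\qquad\tilde\gamma=\gamma(1-w),\qquad A_t=c_0\,\mathbb E_t\sum_{i=t}^T\tilde\gamma^{\,i-t+1}g_i.$$

*Step 1: construction.* Fix $\xi\in(0,0.01)$. The main states are the outcome strings of length at most $T$. Each string $x$ determines a confidence set $\mathcal C_x$. The main action pays $1/2$ and tosses the next coin. At length $T$, it instead enters an absorbing state of reward $1/2$.

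We add further actions, working from the leaves to the root. Let $W_x\in[H/2,H]$ be the planned value of the main action at $x$ under $\mathcal C_x$. It depends only on the actions already added below $x$.

- Add at $x$ a sure option of value $W_x-\xi$.
- If $x$ is reached by toss $t$, with $g_t>0$ and $W_x\le3H/4$, also add a gamble in the block of that toss. Choose it by Lemma 6.3 with $Y'=Y_t^+$, $Y=Y_t^++g_t/H^2\le Y_t$ and $G(Y')=W_x-\xi$.

Under $\mathcal C_x$, both added actions are strictly worse than the main action. So the planner always takes the main action, and $V_t^\pi(s_t)=H/2$.

Under the parent's set $\mathcal C_t$, however,
$$V_{\mathcal C_t}(x)\ge\min\{W_x+c_0g_t,\,3H/4\}-\xi\quad\text{and}\quad V_{\mathcal C_t}(x)\ge H/2.$$
Every $\theta\in\mathcal B$ gives each outcome at least $1-w$ times its true probability. Hence
$$W_{s_t}-H/2\ge\tilde\gamma\,\mathbb E_t\big[V_{\mathcal C_t}(s_{t+1})-H/2\big].$$
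We also have $A_{T+1}=0$, $A_t=\tilde\gamma\,\mathbb E_t[c_0g_t+A_{t+1}]$ and $c_0g_t+A_{t+1}\le H/4$. Backward induction gives
$$W_{s_t}-H/2\ge A_t-(T+1-t)\xi.$$
The sure option shows that $V^*(s_t)\ge W_{s_t}-\xi$. Therefore
$$\Delta_t\ge A_t-(T+1)\xi.\tag{A.9}$$

*Step 2: the size of $A_t$.* Let $\mathcal I$ be the set of steps $t$ such that $t+1$ is late. By (A.7),
$$\mathbb E\sum_{t\in\mathcal I}|Y_t-Y_t^+|\ge\frac k{80w}.$$
In each stage, the signed differences telescope to a number of absolute value at most $1$. Also $(Y_t-Y_t^+)_+\le g_t/H^2+g_t^2$. Hence
$$\frac k{320w}\le\mathbb E\sum_{t\in\mathcal I}(Y_t-Y_t^+)_+\le\frac1{H^2}\,\mathbb E\sum_{t\in\mathcal I}g_t+\mathbb E\sum_{t\in\mathcal I}g_t^2.\tag{A.10}$$

Every $t\in\mathcal I$ is at least $H$, and $\tilde\gamma\ge1-2/H$. So $\mathbb E\sum_tA_t\ge cH\,\mathbb E\sum_{t\in\mathcal I}g_t$. Since both outcomes have probability at least $1/4$, we also have $A_t^2\ge c\,\mathbb E_tg_t^2$.

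The variables $A_t$ do not depend on $\xi$. For sufficiently small $\xi$, (A.9) and (A.10) therefore give
$$\mathbb E\,\mathrm{Regret}(T)\ge\frac{ckH^3}w=cH^3\sqrt{\frac{kT}\Lambda}\qquad\text{or}\qquad\mathbb E\sum_{t\le T}\Delta_t^2\ge\frac{ck}w.\tag{A.11}$$

**Part IV: Choice of parameters.** Take $\Lambda=10^6H^{3/2}$. Then $T\ge CdH^{11}$ ensures $w\le H^{-9/2}$. The regret bounds in (A.8) and (A.11) both become $cH^{9/4}\sqrt{dT}$. Since
$$\mathbb E\sum_{t\le T}\Delta_t^2\ge\frac{(\mathbb E\,\mathrm{Regret}(T))^2}T,$$
claim 1 follows in every case.

Now consider the likelihood-ratio planner. One toss adds to the log-likelihood a function whose range on $\mathcal B$ has length at most $2w$. So every point of $\mathcal C_t$ is within $\beta+2w$ of the new maximum. By concavity, moving it a fraction $2w/\beta$ of the way to the new maximizer puts it in $\mathcal C_{t+1}$.

Thus $Y_t-Y_t^+\le2w\le H^{-2}$, and the term $g_t^2$ can be dropped from (A.10). The first alternative of (A.11) then holds throughout the responsive case. This proves claim 2.

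For claim 3, take $\Lambda=10^6\beta$. The condition $T\ge Cd\beta H^4$ ensures $w\le1/(2H^2)$. The log-likelihood is a sum over stages. At a late step with $S_i=s\in J$, the current summand is maximized at $\hat y(s)$ and has second derivative at most $-iw^2/4\le-\Lambda/8$. Hence
$$\hat y(s)\le f_t(s)\le\hat y(s)+4\sqrt{\beta/\Lambda}=\hat y(s)+0.004.$$
Every late step is therefore responsive, and the first alternative of (A.11) proves claim 3. $\square$

### A.4. Proof of the Corollaries

Corollary 5.3 follows from Theorems 5.1 and 5.2 by minimizing $K_\rho$ over $\rho\ge1$.

For Corollary 5.6, take $T=\lceil CdH^{11}\rceil$ and $\delta=1/(TH^2)$. On the uniform-PAC event,
$$\sum_{t\le T}\Delta_t^2\le\int_0^H2\epsilon\min\{T,N_\epsilon\}\,d\epsilon\le1+\widetilde O(K(d,H)).$$
The complementary event adds at most $1$ to the expectation. Claim 1 of Theorem 5.5 completes the proof. $\square$

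## B. Proof of Lemmas in Section 6

### B.1. Proof of Lemma 6.1

If $\omega_t=1$, then $b_t,D_t\ge H$ and both claims are immediate. Otherwise $1\le l_t-1\le L_t$, and the level rule gives $\|x_t\|_{(\Sigma_t^{l_t-1})^{-1}}\le2\omega_t$. Note also that $\gamma^{U_t}\le1/(t(t+1))$.

The action rule gives $V_t(s_t)\le Q_t^{l_t-1}(s_t,a_t)$. On $\mathcal E$, every $\theta\in\mathcal C_t^{l_t-1}$ satisfies $\langle\theta-\theta^*,x_t\rangle\le3R_{l_t}\omega_t$. Fact 4.1 now proves the first claim.

For the second claim, only the levels $l\ge l_t$ change. Fix one, and let $\chi=2^{l_t-l}\le1$ be the weight of the new sample. Since $\Sigma_t^l\succeq\frac\chi2\Sigma_t^{l_t-1}$, we have $\chi\|x_t\|^2_{(\Sigma_t^l)^{-1}}\le8\omega_t^2$. Dropping the superscript $l$, the regression update is
$$\hat\theta_{t+1}-\hat\theta_t=\chi\,\Sigma_{t+1}^{-1}x_t\big(\eta_t+\langle x_t,\theta^*-\hat\theta_t\rangle\big).$$
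Its $\Sigma_{t+1}$-norm is at most $3\omega_t|\eta_t|+4R_l\omega_t^2$. Each $\theta\in\mathcal C_t^l$ also satisfies $\|\theta-\hat\theta_t\|_{\Sigma_{t+1}}\le R_l(1+4\omega_t^2)$. As $R_l\ge6\rho H\sqrt d$, we get
$$\|\theta-\hat\theta_{t+1}\|_{\Sigma_{t+1}}\le R_l\Big(1+\frac{\nu_0}2\Big),\qquad\nu_0=16\omega_t^2+\frac{\omega_t|\eta_t|}{\rho H\sqrt d}.$$

Let $\nu=\min\{1,\nu_0\}$. The point $\theta^*$ lies within half the radius of the new ellipsoid. So $(1-\nu)\theta+\nu\theta^*\in\mathcal B\cap\mathcal C_{t+1}^l$ whenever $\theta\in\mathcal B\cap\mathcal C_t^l$.

On functions with values in $[0,H]$, one planning iteration at time $t$ therefore exceeds one at time $t+1$ by at most $\nu H$. Both iterations are monotone $\gamma$-contractions, and $U_{t+1}\ge U_t$. Comparing the last $U_t$ iterations gives
$$V_t-V_{t+1}\le\nu H^2+\gamma^{U_t}H\le D_t.\qquad\square$$

### B.2. Proof of Lemma 6.2

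Fix a base-8 expansion $\alpha=\sum_{i\ge0}\alpha_i8^{-i-1}$, and a bijection $\mathbf s$ from the eight digits to $\{\pm1\}^3$. The vector $\frac13\sum_{i\ge0}(2/5)^i\,\mathbf s(\alpha_i)$ has norm at most $5\sqrt3/9<1$. Append a fourth coordinate to make it a unit vector $v_\alpha$.

Suppose that the expansions of $\alpha$ and $\alpha'$ first differ at index $i$. Then $|\alpha-\alpha'|\le8^{-i}$. Some coordinate of $v_\alpha-v_{\alpha'}$ has absolute value at least $\frac13(2/5)^i(2-\frac43)=\frac29(2/5)^i$. Since $4/25>1/8$,
$$1-\langle v_\alpha,v_{\alpha'}\rangle=\tfrac12\|v_\alpha-v_{\alpha'}\|_2^2\ge\tfrac2{81}\,8^{-i}\ge\frac{|\alpha-\alpha'|}{50}.$$
As $\kappa(\alpha)\ge1/2$, we conclude that
$$\kappa(\alpha)\langle v_\alpha,v_{\alpha'}\rangle\le\kappa(\alpha)-\frac{|\alpha-\alpha'|}{100}\le\kappa(\alpha').\qquad\square$$

### B.3. Proof of Lemma 6.3

Let $\alpha$ be the least grid point with $\alpha\ge Y$. For ceilings in $[Y',Y]$, the planned failure probability $p$ is at most $1/(100h)$. Hence $(1-p)^i\ge0.99$ for $i\le h$.

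As $r$ runs from $0$ to $1$, the planned value at either ceiling runs from $\gamma^hH\le H/e$ to at least $0.99H$. So some $r$ gives the prescribed value $W$. Since $\Psi\le H$, this $r$ is at least $0.49-1/e>1/9$.

On the same range of $p$, the bound $\gamma^{h-1}>1/3$ gives
$$-\Psi'(p)\ge0.99\,\gamma^{h-1}\frac{h(h-1)}2\ge\frac{H^2}7.$$
Therefore
$$G(Y)-G(Y')\ge\frac19\cdot\frac{H^2}7\cdot\frac{Y-Y'}{200}\ge c_0H^2(Y-Y').\qquad\square$$
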